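\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{keylem}{Lemma}
\renewcommand{\thekeylem}{\Alph{keylem}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{d_{\mathrm h}}

\begin{document}
\title[The exponent $3/2$ for Poincar\'e series]{The exponent $3/2$ for Poincar\'e series of Bergman functions: invariant processes and deterministic configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lin, Qiu and Wang proved a law of large numbers for vector-valued linear statistics of the Bergman determinantal point process. They deduced that, for $1<s<3/2$, the weighted Poincar\'e series with exponent $s$ almost surely diverges for some Bergman function. We show how far the two results extend. Divergence holds for $1<s\le 3/2$ and every non-empty M\"obius-invariant point process, with no moment assumption. The law of large numbers holds in this range if the process is ergodic and its local counts are in $L^2\log L$. For $s<3/2$ it fails for an ergodic process, with multiple points, whose local counts are in $L^2$. For a deterministic configuration of growth exponent one, divergence holds for $s<3/2-\kappa$, where $\kappa$ measures the linear growth of the local counts; for $0<\kappa<1/2$ this exponent is optimal. Finally, we construct a separated net on which the series with $s=3/2$, based at the origin, converges for every Bergman function $f$ and equals a positive constant times $f(0)$.
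\end{abstract}

\maketitle

\section{Introduction}
Write $\mu$ for the normalized area measure on the unit disk $\D$ and $\sigma$ for the normalized arc length on the unit circle $\T$. The Bergman space $A^2(\D)$ consists of the holomorphic functions in $L^2(\mu)$. Its norm is denoted by $\|\cdot\|$, and its reproducing kernel is $K(w,x)=(1-w\bar x)^{-2}$. With $\dist$ the hyperbolic distance, put
\[
\varphi_z(x)=\frac{z-x}{1-\bar zx},\qquad T_z(x)=e^{-\dist(z,x)}=\frac{1-|\varphi_z(x)|}{1+|\varphi_z(x)|},\qquad \U_N(z)=\{x:\dist(z,x)<N\}.
\]
A \emph{configuration} $X$ is a locally finite subset of $\D$. Multiple points are allowed and are counted with multiplicity. The \emph{local counts} of $X$ are $n_X(w)=\#(X\cap\U_1(w))$.

In order to recover $f(z)$ from $f|_X$, Bufetov and Qiu \cite{BQ1,BQ2} introduced, for $s>1$, the weighted Poincar\'e series
\begin{equation}\label{series}
\sum_{k=0}^\infty\ \sum_{\substack{x\in X\\ k\le \dist(z,x)<k+1}}T_z(x)^sf(x).
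\end{equation}
Its partial sums are the inner products of $f$ with the vector-valued linear statistics
\[
\Theta_N^{(s,z)}=\sum_{x\in X\cap\U_N(z)}T_z(x)^sK(\cdot,x),\qquad N=1,2,\dots
\]
We call $X$ \emph{$(s,z)$-summable} if \eqref{series} converges for all $f\in A^2(\D)$. By the Banach--Steinhaus theorem, this forces $\sup_N\|\Theta_N^{(s,z)}\|<\infty$. Let $G\cong\mathrm{PSL}_2(\R)$ be the M\"obius group of $\D$. Composition with $g\in G$ preserves $A^2(\D)$, so $X$ is $(s,z)$-summable if and only if $gX$ is $(s,gz)$-summable.

Let $\PP_K$ be the determinantal point process with kernel $K$; see Peres--Vir\'ag \cite{PV}. For $1<s<3/2$ and fixed $z$, Lin, Qiu and Wang \cite{LQW} proved that $\|\Theta_N^{(s,z)}\|^2$ is $\PP_K$-almost surely asymptotic to its mean, which has order $e^{(3-2s)N}$. Hence $\PP_K$-almost no configuration is $(s,z)$-summable. This established \cite[Conjecture A]{BQ1} apart from its endpoint $s=3/2$. Their proof uses the first four correlation functions of $\PP_K$.

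We first show that no invariant process has a smaller order of growth. By an \emph{invariant process} we mean a $G$-invariant probability measure on the non-empty configurations. Set
\[
V_s(N)=\int_0^Ne^{(3-2s)t}\dd t .
\]

\begin{theorem}\label{thm-lower}
Let $\PP$ be any invariant process and let $1<s\le 3/2$. For $\PP$-almost every $X$, either $\sum_{x\in X}T_0(x)^s=\infty$, or
\[
\liminf_{N\to\infty}\frac{\|\Theta_N^{(s,z)}\|^2}{V_s(N)}>0\quad\text{for all }z\in\D .
\]
Moreover, almost surely, for every $z\in\D$ and every exhaustion of $X$ by finite subconfigurations, the corresponding partial sums of $\sum_{x}T_z(x)^sf(x)$ diverge for some $f\in A^2(\D)$. In particular, almost surely there is no $z$ for which $X$ is $(s,z)$-summable.
\end{theorem}

Apply this to a random translate of an orbit of a lattice in $G$. Since all $z$ are covered at once, no lattice orbit is $(s,z)$-summable for any $z$ and any $1<s\le3/2$.

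The range of $s$ is optimal. The sub-mean value inequality on the disks $\U_1(x)$ gives
\begin{equation}\label{abs}
\begin{split}
\sum_{x\in X}T_0(x)^s|f(x)|&\le C_s\int_\D n_X(w)|f(w)|(1-|w|^2)^{s-2}\dd\mu(w)\\
&\le C_s\|f\|\Big(\int_\D n_X(w)^2(1-|w|^2)^{2s-4}\dd\mu(w)\Big)^{1/2}.
\end{split}
\end{equation}
If $s>3/2$ and $\E[n_X(0)^2]<\infty$, the last integral has finite expectation.

The law of large numbers is also a general phenomenon, but it requires more than the second moment that makes the mean finite.

\begin{theorem}\label{thm-lln}
{\rm(i)} Let $\PP$ be an ergodic invariant process with $\E[n_X(0)^2\log(e+n_X(0))]<\infty$, and let $1<s\le3/2$. There is $c=c(s,\PP)\in(0,\infty)$ such that, almost surely, for all $z\in\D$,
\[
\lim_{N\to\infty}\frac{\|\Theta_N^{(s,z)}\|^2}{V_s(N)}=\lim_{N\to\infty}\frac{\E\big[\|\Theta_N^{(s,z)}\|^2\big]}{V_s(N)}=c\,\frac{1+4|z|^2+|z|^4}{(1-|z|^2)^2}.
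\]

{\rm(ii)} There is an ergodic invariant process, with multiple points, such that $\E[n_X(0)^2]<\infty$ and, for every $1<s<3/2$,
\[
\limsup_{N\to\infty}\frac{\|\Theta_N^{(s,0)}\|^2}{\E\big[\|\Theta_N^{(s,0)}\|^2\big]}=\infty\quad\text{almost surely.}
\]
\end{theorem}

Part (i) contains the law of large numbers of \cite{LQW}: the process $\PP_K$ is invariant, its local counts have all moments \cite{PV}, and it is tail trivial \cite{BQS}, hence ergodic. We do not locate the exact integrability condition between $L^2$ and $L^2\log L$.

Next we drop randomness altogether. For $k\ge1$ let $X_k=\{x\in X:k\le\dist(0,x)<k+1\}$ and
\[
D_k(X)=\sup_I\ e^k\!\!\sum_{x\in X_k,\ x/|x|\in I}\!\!(1-|x|),
\]
where $I$ runs over the closed arcs with $\sigma(I)=e^{-k}$. Define
\[
\delta(X)=\limsup_{k\to\infty}\frac{\log\#X_k}{k},\qquad \kappa(X)=\limsup_{k\to\infty}\frac{D_k(X)}{k}.
\]
The boxes in the definition of $D_k$ have bounded hyperbolic diameter, and boundedly many of them cover any disk $\U_1(w)$ far from $0$. Thus $\kappa(X)<\infty$ means $n_X(w)=O(\dist(0,w))$ as $|w|\to1$, and $\kappa(X)=0$ means $n_X(w)=o(\dist(0,w))$.

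\begin{theorem}\label{thm-det}
{\rm(i)} Let $X$ be an infinite configuration with $\kappa(X)<\infty$, and let $s>1$. Then $X$ is not $(s,0)$-summable if $s<1+\delta(X)/2-\kappa(X)$, and it is $(s,0)$-summable if $s>1+\delta(X)/2$.

{\rm(ii)} For every $\kappa>0$ there is a configuration with $\delta(X)=1$ and $\kappa(X)=\kappa$ which is $(s,0)$-summable for all $s>\max\{1,3/2-\kappa\}$.
\end{theorem}

The conditions $\delta(X)=1$ and $\kappa(X)=0$ are $G$-invariant. So the divergence theorem of \cite{LQW} holds, for all $1<s<3/2$ and all $z$, for \emph{every} configuration satisfying them. By (ii), the hypothesis $n_X(w)=o(\dist(0,w))$ cannot be relaxed to $O(\dist(0,w))$.

In particular, divergence holds for $1<s<3/2$ on every \emph{net}, that is, on every hyperbolically separated set lying within bounded distance of each point of $\D$. In contrast with Theorem~\ref{thm-lower}, the endpoint cannot be added here.

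\begin{theorem}\label{thm-net}
There is a net $X\subset\D$ such that, for every $f\in A^2(\D)$,
\[
\sum_{k=0}^\infty\ \sum_{\substack{x\in X\\ k\le \dist(0,x)<k+1}}e^{-\frac32\dist(0,x)}f(x)=f(0)\sum_{x\in X}e^{-\frac32\dist(0,x)},
\]
both series being convergent.
\end{theorem}

Discrete representations of $f(0)$ for bounded $f$, with freely chosen coefficients, are classical; see Brown--Shields--Zeller \cite{BSZ}. In Theorem~\ref{thm-net} the coefficients are prescribed and only the points may be chosen. We obtain them from zeros of self-inversive polynomials, as is customary for quadrature on the circle (see, e.g., \cite{Pe}).

Our lower bounds rest on two deterministic key lemmas. The first shows that exact cancellation, of the kind in Theorem~\ref{thm-net}, cannot occur for all base points at infinity at once.

\begin{keylem}\label{lem-A}
Let $1<s\le3/2$ and let $Y$ be a non-empty configuration with $\sum_{y\in Y}(1-|y|^2)^s<\infty$. Then there are an integer $m\ge4$ and a point $\zeta\in\T$ such that
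\[
\sum_{y\in Y}\Big(\frac{1-|y|^2}{|1-\zeta\bar y|^2}\Big)^s(1-\zeta\bar y)^m\ne0 .
\]
\end{keylem}

\begin{keylem}\label{lem-B}
For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $k_\varepsilon$ such that, for all $k\ge k_\varepsilon$, all configurations $X$ and all positive numbers $(a_x)_{x\in X_k}$,
\[
\Big\|\sum_{x\in X_k}a_xK(\cdot,x)\Big\|^2\ge c_\varepsilon\exp\big(2k-2(1+\varepsilon)D_k(X)\big)\sum_{x\in X_k}a_x^2 .
\]
\end{keylem}

Theorems~\ref{thm-lower} and \ref{thm-lln}(i) are deduced from Lemma~\ref{lem-A} in \S\ref{sec-erg}. There we reduce averages over hyperbolic disks to Birkhoff's theorem for the horocycle flow, an idea due to Bowen and Nevo \cite{BN}. Theorem~\ref{thm-net} is proved in \S\ref{sec-net}. The remaining two derivations are short, and we give them now.

\medskip\noindent{\it The derivation of Theorem~\ref{thm-det} from Lemma~\ref{lem-B}.}
Take $a_x=T_0(x)^s\ge e^{-s(k+1)}$ in Lemma~\ref{lem-B}. Since $\varepsilon$ is arbitrary,
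\[
\limsup_{k\to\infty}\frac1k\log\|\Theta_{k+1}^{(s,0)}-\Theta_k^{(s,0)}\|^2\ge 2-2s+\delta(X)-2\kappa(X).
\]
When the right side is positive, $\|\Theta_N^{(s,0)}\|$ is unbounded. On the other hand, $\kappa(X)<\infty$ implies that the last integral in \eqref{abs} is at most $C\sum_{x\in X}(1+\dist(0,x))T_0(x)^{2s-2}$. This is finite if $2s-2>\delta(X)$, which proves (i).

For (ii), let $X_k$ consist of the $n_k$-th roots of unity multiplied by $r_k$, where $k\ge1$, $r_k=\tanh(k/2)$ and $n_k=\lceil\kappa k/(1-r_k)\rceil$. Then $n_k\asymp ke^k$, $D_k(X)=\kappa k+O(1)$ and $r_k^{n_k}\le e^{-\kappa k}$. The Taylor coefficients of $f\in A^2(\D)$ satisfy $|f_p|\le\sqrt{p+1}\,\|f\|$. Hence
\[
\Big|\sum_{x\in X_k}T_0(x)^sf(x)\Big|=n_ke^{-sk}\Big|\sum_{j\ge0}f_{jn_k}r_k^{jn_k}\Big|\le C_\kappa\|f\|\,n_ke^{-sk}\big(1+\sqrt{n_k}\,e^{-\kappa k}\big),
\]
and this is summable in $k$ for $s>\max\{1,3/2-\kappa\}$.

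\medskip\noindent{\it The derivation of Theorem~\ref{thm-lln}{\rm(ii)} from Lemma~\ref{lem-B}.}
Let $G_r=\{g\in G:\dist(0,g0)\le r\}$. This set is symmetric, and its Haar measure is comparable to $e^r$ for $r\ge1$. Bowen and Burton \cite[Theorem 1.2]{BB} constructed a probability-preserving action of $G$ and an integrable function $\phi\ge0$ such that, for almost every point $\xi$,
\begin{equation}\label{BB}
\sup_{r\ge1}\,e^{-r}\int_{G_r}\phi(g^{-1}\xi)\dd g=\infty .
\end{equation}
Let $\Lambda$ be an invariant random translate of an orbit of a cocompact lattice, independent of $\xi$. Choose $\rho$ such that every point of $\D$ is within distance $\rho$ of $\Lambda$. Form $X$ by giving each $x\in\Lambda$ the least multiplicity $\nu_x\ge1$ such that
\[
\nu_x^2\ge\int_{\{g:\ \dist(x,g0)\le\rho\}}\phi(g^{-1}\xi)\dd g .
\]
The construction is equivariant, so the law of $X$ is invariant. Also
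\[
n_X(0)^2\le C\Big(1+\int_{G_{\rho+1}}\phi(g^{-1}\xi)\dd g\Big),
\]
and the right side is integrable.

The sum of $\nu_x^2$ over the points $x\in\Lambda$ with $\dist(0,x)\le r+\rho$ is at least the integral in \eqref{BB}. Hence $\limsup_ke^{-k}\sum_{x\in\Lambda_k}\nu_x^2=\infty$ almost surely. The numbers $D_k(\Lambda)$ are bounded, so Lemma~\ref{lem-B}, applied to $\Lambda$ with $a_x=\nu_xT_0(x)^s$, gives
\[
\limsup_{k\to\infty}e^{-(3-2s)k}\|\Theta_{k+1}^{(s,0)}-\Theta_k^{(s,0)}\|^2=\infty\quad\text{for all }1<s<3/2 .
\]
Almost every ergodic component of the law of $X$ has this property and satisfies $\E[n_X(0)^2]<\infty$. For such a component, $\E[\|\Theta_N^{(s,0)}\|^2]\le Ce^{(3-2s)N}$ by \eqref{mean} below, and the assertion follows.

\section{The proof of Lemma~\ref{lem-A}}
Suppose that all the sums vanish, and fix $\zeta\in\T$. After complex conjugation, the identity
\[
\sum_{y\in Y}\frac{(1-|y|^2)^s(1-\bar\zeta y)^4}{|1-\bar\zeta y|^{2s}}\,f(y)=0
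\]
holds for $f(y)=(1-\bar\zeta y)^j$, $j\ge0$, and hence for all polynomials. The coefficients of $f(y)$ are absolutely summable, so it holds for all $f$ in the disk algebra. The choice $f(y)=\zeta^4(1-\bar\zeta y)^sy^n$ gives
\begin{equation}\label{A1}
\sum_{y\in Y}(1-|y|^2)^s\,\frac{(\zeta-y)^4}{(1-\zeta\bar y)^{s}}\,y^n=0,\qquad \zeta\in\T,\ n\ge0 .
\end{equation}
The terms are bounded by $16(1-|y|^2)^s$, so Fourier coefficients in $\zeta$ can be taken term by term. Write $(1-t)^{-s}=\sum_{l\ge0}c_lt^l$, where all $c_l>0$. For $j,p\ge0$, the $j$-th Fourier coefficient of \eqref{A1} with $n=j+p$ is
\[
\sum_{y\in Y}(1-|y|^2)^sR_j(|y|^2)\,y^{4+p}=0,\qquad R_j(t)=\sum_{i=0}^{\min\{j,4\}}(-1)^i\binom4ic_{j-i}\,t^{j-i}.
\]

The polynomial $R_j$ has degree exactly $j$. By the Weierstrass theorem, it can therefore be replaced by any continuous function on $[0,1]$. The set $\{|y|^2:y\in Y\}$ has no accumulation point in $[0,1)$. So for every $\rho\in(0,1)$ we can isolate the circle of radius $\rho$ and get
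\[
\sum_{y\in Y,\ |y|=\rho}y^{4+p}=0\quad\text{for all }p\ge0 .
\]
Vandermonde matrices are invertible, so this circle contains no point of $Y$. Thus $Y$ is supported at the origin. But then each sum in Lemma~\ref{lem-A} equals $\#Y\ne0$, a contradiction. \qed

\section{The proof of Lemma~\ref{lem-B}}
Let $L\ge40$ be a constant, to be chosen in terms of $\varepsilon$. Put $r=1-Le^{-k}$, with $k$ so large that $r>0$. Every $x\in X_k$ satisfies $1-|x|\le2e^{-k}$, so $|x|>r$. Set
\[
\Theta=\sum_{x\in X_k}a_xK(\cdot,x),\qquad M_p=\sum_{x\in X_k}a_xx^p,\qquad \B=\prod_{x\in X_k}\varphi_x ,
\]
and note that $\|\Theta\|^2=\sum_{p\ge0}(p+1)|M_p|^2$.

\subsection{The estimate for $\|\Theta\|$}
\begin{lemma}\label{lem-B1}
We have
\[
\|\Theta\|^2\ge\frac{\min_{|w|=r}|\B(w)|^2}{8(1-r^2)^2}\sum_{x\in X_k}a_x^2 .
\]
\end{lemma}

\begin{proof}
Here and below, $P(y)=(1-|y|^2)/|1-y|^2$ is the Poisson kernel. Consider
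\[
H(u)=\sum_{x\in X_k}a_x\frac{1+\bar xu}{1-\bar xu}=M_0+2\sum_{p\ge1}\overline{M_p}\,u^p,\qquad H^*(u)=\sum_{x\in X_k}a_x\frac{u+x}{u-x}.
\]
On $\T$ we have $H^*=\overline H$. For $|w|=r$ we have $\operatorname{Re}H^*(w)\le0$ and $\operatorname{Re}H(w)=\sum_xa_xP(\bar xw)$.

The function $\B\cdot(H^*-\overline{H(w)})$ is holomorphic near $\overline\D$, and its modulus on $\T$ is $|H-H(w)|$. By subharmonicity,
\[
|\B(w)|^2\Big(\sum_{x}a_xP(\bar xw)\Big)^2\le\int_\T|H(\zeta)-H(w)|^2P(\bar\zeta w)\dd\sigma(\zeta).
\]
The right side equals $\int_\T|H(\zeta)|^2P(\bar\zeta w)\dd\sigma(\zeta)-|H(w)|^2$. Its average over the circle $|w|=r$ is therefore
\[
4\sum_{p\ge1}(1-r^{2p})|M_p|^2\le4(1-r^2)\|\Theta\|^2 .
\]
On the left side we expand the square and discard the off-diagonal terms, which are positive. It remains to note that the average of $P(\bar xw)^2$ is
\[
\frac{1+r^2|x|^2}{1-r^2|x|^2}\ge\frac1{1-r^4}\ge\frac1{2(1-r^2)}.\qedhere
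\]
\end{proof}

\subsection{The estimate for $\B$}
\begin{lemma}\label{lem-B2}
Put $A_L=(1-6/L)^{-2}(1-12/L)^{-1}$. For $|w|=r$, we have $|\B(w)|\ge\exp(-A_LD_k(X))$.
\end{lemma}

\begin{proof}
For $x\in X_k$, let $I_x$ be the closed arc centered at $x/|x|$ with $\sigma(I_x)=e^{-k}$. If $\zeta\in I_x$, then $|x-\zeta|\le(2+\pi)e^{-k}$, while $|1-\bar\zeta w|\ge Le^{-k}$. Hence $|1-\bar xw|\ge(1-6/L)|1-\bar\zeta w|$. Since $P(\bar\zeta w)\le2e^k/L$, we get
\[
t_x:=1-|\varphi_x(w)|^2=\frac{(1-|x|^2)(1-|w|^2)}{|1-\bar xw|^2}\le\frac{2(1-|x|)P(\bar\zeta w)}{(1-6/L)^2}\le\frac{12}L .
\]
It follows that
\[
\log\frac1{|\varphi_x(w)|}\le\frac{t_x}{2(1-t_x)}\le A_L(1-|x|)P(\bar\zeta w).
\]
Averaging over $\zeta\in I_x$ and summing over $x$, we obtain
\[
\log\frac1{|\B(w)|}\le A_L\int_\T P(\bar\zeta w)\,e^k\!\!\sum_{x:\ \zeta\in I_x}\!\!(1-|x|)\dd\sigma(\zeta)\le A_LD_k(X).\qedhere
\]
\end{proof}

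\subsection{The conclusion for $\|\Theta\|$: the proof of Lemma~\ref{lem-B}}
Choose $L$ with $A_L\le1+\varepsilon$. Since $1-r^2\le2Le^{-k}$, Lemmas~\ref{lem-B1} and \ref{lem-B2} give Lemma~\ref{lem-B} with $c_\varepsilon=1/(32L^2)$. \qed

\section{The proofs of Theorems~\ref{thm-lower} and \ref{thm-lln}(i)}\label{sec-erg}
In this section $1<s\le3/2$ is fixed. We write $\alpha=3-2s\in[0,1)$, $V=V_s$, and
\[
\Sigma(Y)=\sum_{y\in Y}(1-|y|^2)^s,\qquad \Omega=\{Y:\Sigma(Y)<\infty\}.
\]
For fixed $z$ we have $T_z(y)\asymp1-|y|^2$, so $\Omega$ is $G$-invariant. The letters $m\ge4$ and $R\ge1$ denote integers. Constants $C$ may depend on $s$, $m$ and $R$.

\subsection{The expression for the norm}
For $X\in\Omega$, $z\in\D$ and $N\in\{1,2,\dots,\infty\}$, set
\[
M_{N,p}=\sum_{x\in X\cap\U_N(z)}T_z(x)^sx^p,\qquad I_{N,m}=\int_\D\Big|\sum_{x\in X\cap\U_N(z)}\frac{T_z(x)^s}{(1-w\bar x)^m}\Big|^2(1-|w|^2)^{2m-4}\dd\mu(w).
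\]
Expanding in powers of $w$, we find
\begin{equation}\label{moments}
\|\Theta_N^{(s,z)}\|^2=\sum_{p\ge0}(p+1)|M_{N,p}|^2,\qquad I_{N,m}=\sum_{p\ge0}\gamma_m(p)(p+1)|M_{N,p}|^2,
\end{equation}
where
\[
0<\gamma_m(p)=\binom{p+m-1}{p}^2\frac{p!\,(2m-4)!}{(p+1)\,(p+2m-3)!}\ \xrightarrow[p\to\infty]{}\ \frac{(2m-4)!}{((m-1)!)^2}.
\]
Thus $I_{N,m}\asymp\|\Theta_N^{(s,z)}\|^2$, with constants depending only on $m$. For $N=\infty$ both sides may be infinite.

We next express the integrand of $I_{N,m}$ through the configuration as seen from $w$. The function
\[
\beta(u,y)=\frac{T_u(y)}{T_u(0)}=\frac{(1-|y|^2)(1+|u|)^2}{(|1-u\bar y|+|u-y|)^2}
\]
extends continuously to $\overline\D\times\D$, and $\beta(1,y)=P(y)$. For $b\in(-\infty,\infty]$ define
\[
\psi_m(y;u,v,b)=\beta(u,y)^s(1-v\bar y)^m\,\mathbf 1_{\{\beta(u,y)>e^{-b}\}},\qquad \Psi_m(Y;u,v,b)=\sum_{y\in Y}\psi_m(y;u,v,b).
\]
If $g\in G$ and $g(w)=0$, then
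\[
T_z(x)=T_z(w)\,\beta(gz,gx),\qquad \frac{1-|w|^2}{1-w\bar x}=1-g(0)\overline{g(x)} .
\]
Consequently,
\begin{equation}\label{local}
(1-|w|^2)^m\sum_{x\in X\cap\U_N(z)}\frac{T_z(x)^s}{(1-w\bar x)^m}=T_z(w)^s\,\Psi_m\big(gX;gz,g0,N-\dist(z,w)\big).
\end{equation}

Let $(h_\ell)_{\ell\in\R}\subset G$ be the horocycle flow, defined by
\[
\frac{1+h_\ell x}{1-h_\ell x}=\frac{1+x}{1-x}+2i\ell .
\]
Then $h_\ell0=i\ell/(1+i\ell)$, and $h_\ell x\to1$ as $\ell\to\pm\infty$ for every $x\in\D$. We use the coordinates $w=\zeta\,h_{-\ell}0$ with $\ell>0$ and $\zeta\in\T$. In these coordinates
\[
1-|w|^2=\frac1{1+\ell^2},\qquad \dd\mu(w)=\frac{2\ell}{(1+\ell^2)^2}\dd\ell\dd\sigma(\zeta).
\]
Taking $g(x)=h_\ell(\bar\zeta x)$ in \eqref{local}, we arrive at
\begin{equation}\label{horo}
I_{N,m}=\int_\T F_{N,m}(\bar\zeta X,\bar\zeta z)\dd\sigma(\zeta),
\end{equation}
where, for $Y\in\Omega$ and $a\in\D$,
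\begin{gather*}
F_{N,m}(Y,a)=\int_0^\infty\big|\Psi_m\big(h_\ell Y;h_\ell a,h_\ell0,N-\tau(\ell)\big)\big|^2\omega(\ell)\dd\ell,\\
\tau(\ell)=\dist(a,h_{-\ell}0),\qquad \omega(\ell)=2\ell(1+\ell^2)^2e^{-2s\tau(\ell)} .
\end{gather*}

\subsection{The estimates for $\Psi_m$}
Let $E_R=\{(u,v)\in\D^2:\dist(u,v)\le R\}\cup\{(1,1)\}$. Put $J_\varepsilon(b)=(b-\varepsilon,b+\varepsilon)$ for $b\in\R$, and $J_\varepsilon(\infty)=(1/\varepsilon,\infty]$. Define
\[
\Delta_{b,\varepsilon}(Y)=\sum_{y\in Y}\sup\big|\psi_m(y;u,v,b')-\psi_m(y;1,1,b)\big|,
\]
the supremum being over $b'\in J_\varepsilon(b)$ and $(u,v)\in E_R$ with $|u-1|,|v-1|<\varepsilon$. The dependence on $m$ and $R$ is suppressed. Finally, let $q(b)=\min\{1,e^{(1+\alpha)b}\}$.

\begin{lemma}\label{lem-psi}
For $Y\in\Omega$, $(u,v)\in E_R$ and $b\in(-\infty,\infty]$, we have
\[
|\Psi_m(Y;u,v,b)|^2\le C\,\Sigma(Y)^2q(b),\qquad \Delta_{b,\varepsilon}(Y)\le C\,\Sigma(Y).
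\]
Moreover, $\Delta_{b,\varepsilon}(Y)\to0$ as $\varepsilon\to0$, provided that $b=\infty$ or that $Y$ has no point on the horocycle $\{P=e^{-b}\}$.
\end{lemma}

\begin{proof}
By the triangle inequality and the formula for $\beta$,
\[
\beta(u,y)\le e^{2R}\beta(v,y)\le4e^{2R}\frac{1-|y|^2}{|1-v\bar y|^2}.
\]
Hence $|\psi_m(y;u,v,b)|\le C(1-|y|^2)^s|1-v\bar y|^{4-2s}$. If $\psi_m\ne0$, then also $|1-v\bar y|^2\le C\min\{1,e^b\}$. Since $4-2s=1+\alpha$, both bounds follow. Under the stated proviso, each term of $\Delta_{b,\varepsilon}(Y)$ tends to $0$ by the continuity of $\beta$, and dominated convergence applies.
\end{proof}

\subsection{The estimates for $\omega$}
\begin{lemma}\label{lem-omega}
Let $\dist(0,a)\le R$ and let $\phi\ge0$ be locally integrable on $[0,\infty)$.

{\rm(a)} If $L^{-1}\int_0^L\phi\to\bar\phi<\infty$ as $L\to\infty$, then for every $b\in\R$,
\[
\lim_{N\to\infty}\frac1{V(N)}\int_{\{N-\tau>b\}}\phi\,\omega\dd\ell=\Big(\frac{P(a)}4\Big)^3e^{-\alpha b}\,\bar\phi .
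\]

{\rm(b)} Put $\phi^*=\sup_{L>0}L^{-1}\int_0^L\phi$. For all integers $N,B\ge1$,
\[
\int_0^\infty q(N-\tau)\,\phi\,\omega\dd\ell\le C\phi^*V(N),\qquad \int_{\{N-\tau\le-B\}}q(N-\tau)\,\phi\,\omega\dd\ell\le Ce^{-B}\phi^*V(N).
\]
\end{lemma}

\begin{proof}
(a) With $w=h_{-\ell}0$ we have $e^{-\tau(\ell)}=T_0(w)\beta(w,a)$. Hence, as $\ell\to\infty$,
\[
e^{\tau(\ell)}\sim\frac{4\ell^2}{P(a)},\qquad \omega(\ell)\sim2\Big(\frac{P(a)}4\Big)^{2s}\ell^{2\alpha-1}.
\]
So the set $\{\tau<N-b\}$ lies between two intervals $[0,L_\pm)$ with $L_\pm^2\sim e^{N-b}P(a)/4$. Integration by parts gives
\[
2\int_1^L\phi(\ell)\,\ell^{2\alpha-1}\dd\ell=(\bar\phi+o(1))\cdot2\int_1^L\ell^{2\alpha-1}\dd\ell=(\bar\phi+o(1))\,V(2\log L).
\]
The claim follows because $V(N)\to\infty$, $V(N+t)\sim e^{\alpha t}V(N)$ and $2s+\alpha=3$.

(b) We have $e^{\tau(\ell)}\asymp1+\ell^2$, uniformly in $a$. On the set $\{k\le\tau<k+1\}$, therefore, $\ell\le Ce^{k/2}$ and $\omega\le Ce^{(5/2-2s)k}$. The integral of $\phi\,\omega$ over this set is thus at most $C\phi^*e^{\alpha k}$. For $k\ge N$ we also have $q(N-\tau)\le e^{-(1+\alpha)(k-N)}$ there. Now sum over $k$, using $\sum_{k\le N}e^{\alpha k}\le CV(N)$.
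\end{proof}

We record two consequences. Put $\Sigma^*(Y)=\sup_{L>0}L^{-1}\int_0^L\Sigma(h_\ell Y)^2\dd\ell$. Lemmas~\ref{lem-psi} and \ref{lem-omega}(b) give
\begin{equation}\label{dom}
F_{N,m}(Y,a)\le C\,\Sigma^*(Y)\,V(N),\qquad \dist(0,a)\le R .
\end{equation}
Next, take $f=1$ in the first line of \eqref{abs}. The measure $(1-|w|^2)^{s-2}\dd\mu(w)$ is finite, and under an invariant process all the variables $n_X(w)$ have the same law. By Jensen's inequality, $\Sigma$ belongs to $L^2$, or to $L^2\log L$, whenever $n_X(0)$ does. If $\E[n_X(0)^2]<\infty$, we take expectations in \eqref{horo} and use Lemma~\ref{lem-psi} and Lemma~\ref{lem-omega}(b) with $\phi=1$. This yields
\begin{equation}\label{mean}
\E\big[\|\Theta_N^{(s,0)}\|^2\big]\le C\,\E[\Sigma^2]\,V(N).
\end{equation}

\subsection{The conclusion for the lower bound: the proof of Theorem~\ref{thm-lower}}
If $X\notin\Omega$, the series diverges for $f=1$, for every $z$ and along every exhaustion. So we only need to consider $X\in\Omega$. For integers $m\ge4$ and $R,n\ge1$, let
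\[
A(m,R,n)=\big\{Y\in\Omega:|\Psi_m(Y;1,1,\infty)|\ge\Delta_{\infty,1/n}(Y)+1/n\big\}.
\]
Call $Y$ \emph{regular} if, for each of these sets $A$ that contains $Y$, the limit of $L^{-1}\int_0^L\mathbf 1_A(h_\ell Y)\dd\ell$ exists and is positive. By Birkhoff's theorem, this limit is a conditional expectation of $\mathbf 1_A$, so it is positive almost everywhere on $A$. Hence almost every $Y$ is regular. By rotation invariance and Fubini's theorem, for almost every $X$, the configuration $\bar\zeta X$ is regular for $\sigma$-almost every $\zeta$.

Fix such an $X\in\Omega$, take any $z\in\D$, and choose $R\ge\dist(0,z)$. The sum in Lemma~\ref{lem-A}, written for $X$, equals $\Psi_m(\bar\zeta X;1,1,\infty)$ and is continuous in $\zeta$. For some $m\ge4$, it is therefore non-zero on an open arc.

Let $\zeta$ be a point of this arc for which $Y=\bar\zeta X$ is regular, and put $a=\bar\zeta z$. By Lemma~\ref{lem-psi}, $Y$ belongs to $A=A(m,R,n)$ for some $n$. Choose $\ell_0$ such that $|h_\ell a-1|,|h_\ell0-1|<1/n$ for $\ell>\ell_0$. The definition of $A$ gives
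\[
F_{N,m}(Y,a)\ge\frac1{n^2}\int_{\{\ell>\ell_0,\ N-\tau>n\}}\mathbf 1_A(h_\ell Y)\,\omega(\ell)\dd\ell,\qquad 1\le N\le\infty .
\]
By Lemma~\ref{lem-omega}(a), we have $\liminf_NF_{N,m}(Y,a)/V(N)>0$ and $F_{\infty,m}(Y,a)=\infty$. This holds for a set of $\zeta$ of positive measure. By \eqref{horo}, Fatou's lemma and \eqref{moments},
\[
\liminf_{N\to\infty}\frac{\|\Theta_N^{(s,z)}\|^2}{V(N)}>0,\qquad \sum_{p\ge0}(p+1)|M_{\infty,p}|^2=\infty .
\]

Finally, suppose that the partial sums along some exhaustion converge for all $f\in A^2(\D)$. Their limit is a bounded functional, by the Banach--Steinhaus theorem. By absolute convergence, its value on the monomial $w^p$ is $M_{\infty,p}$. Its squared norm is then $\sum_p(p+1)|M_{\infty,p}|^2=\infty$, a contradiction. \qed

\subsection{The conclusion for the limit: the proof of Theorem~\ref{thm-lln}(i)}
We use two classical results. By Moore's theorem \cite{Mo}, an ergodic probability-preserving action of $G$ remains ergodic when restricted to $(h_\ell)$. By Wiener's dominated ergodic theorem (see \cite{Kr}), the ergodic maximal function of a function in $L\log L$ is integrable. Under our hypothesis $\Sigma^2\in L\log L$, so $\E[\Sigma^*]<\infty$.

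Take $m=4$ and fix integers $R,B\ge1$. The intensity of $\PP$ is a multiple of the hyperbolic area, so a given horocycle almost surely carries no point. By Lemma~\ref{lem-psi} and dominated convergence, $\E[\Sigma\,\Delta_{b,\varepsilon}]\to0$ as $\varepsilon\to0$, for each $b\in[-B,\infty]$. This interval is compact. Hence there are a partition $-B=b_0<b_1<\dots<b_r=\infty$, points $t_i\in[-B,\infty]$ and numbers $\varepsilon_i>0$ such that
\[
(b_{i-1},b_i]\subset J_{\varepsilon_i}(t_i),\qquad \E[\Sigma\,\Delta_{t_i,\varepsilon_i}]\le e^{-2B},\qquad 1\le i\le r .
\]
Put $\theta_i=e^{-\alpha b_{i-1}}-e^{-\alpha b_i}$ for $i<r$ and $\theta_r=e^{-\alpha b_{r-1}}$, so that $\sum_i\theta_i=e^{\alpha B}\le e^B$. Set
\[
\lambda_B=\sum_{i=1}^r\theta_i\,\E\big[|\Psi_4(\,\cdot\,;1,1,t_i)|^2\big].
\]

Let $\dist(0,a)\le R$. If $\ell$ is large and $N-\tau(\ell)\in(b_{i-1},b_i]$, then
\[
\Big||\Psi_4(h_\ell Y;h_\ell a,h_\ell0,N-\tau(\ell))|^2-|\Psi_4(h_\ell Y;1,1,t_i)|^2\Big|\le C\,\Sigma(h_\ell Y)\,\Delta_{t_i,\varepsilon_i}(h_\ell Y).
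\]
On each of these $r$ ranges, apply Birkhoff's theorem and Lemma~\ref{lem-omega}(a) to the two functions $|\Psi_4(\,\cdot\,;1,1,t_i)|^2$ and $\Sigma\,\Delta_{t_i,\varepsilon_i}$. On the range $N-\tau\le-B$, use Lemmas~\ref{lem-psi} and \ref{lem-omega}(b). A bounded range of $\ell$ contributes $O(1)=o(V(N))$. We conclude that, for almost every $Y$ and all $a$ with $\dist(0,a)\le R$,
\[
\limsup_{N\to\infty}\Big|\frac{F_{N,4}(Y,a)}{V(N)}-\Big(\frac{P(a)}4\Big)^3\lambda_B\Big|\le Ce^{-B}\big(1+\Sigma^*(Y)\big).
\]
This holds for every $B$. Hence $(\lambda_B)$ is a Cauchy sequence, with limit $\lambda$ say, and
\[
\lim_{N\to\infty}\frac{F_{N,4}(Y,a)}{V(N)}=\frac{\lambda}{64}P(a)^3 .
\]
Taking $a=0$ shows that $\lambda$ does not depend on $R$. So, for almost every $Y$, this limit holds for all $a\in\D$.

For almost every $X$, the same is true of $Y=\bar\zeta X$ for almost every $\zeta$, and $\int_\T\Sigma^*(\bar\zeta X)\dd\sigma(\zeta)<\infty$. By \eqref{horo}, \eqref{dom} and dominated convergence, for all $z\in\D$,
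\[
\lim_{N\to\infty}\frac{I_{N,4}}{V(N)}=\frac\lambda{64}\int_\T P(\bar\zeta z)^3\dd\sigma(\zeta)=\frac\lambda{64}\cdot\frac{1+4|z|^2+|z|^4}{(1-|z|^2)^2}.
\]
In \eqref{moments} we have $\gamma_4(p)\to2/3$, and $|M_{N,p}|\le M_{\infty,0}<\infty$. Therefore $I_{N,4}-\frac23\|\Theta_N^{(s,z)}\|^2=o(V(N))$. This gives the almost sure limit with $c=\lambda/96$, and $c>0$ by Theorem~\ref{thm-lower}.

For fixed $z$, the ratios $\|\Theta_N^{(s,z)}\|^2/V(N)$ are dominated by the integrable variable $C\int_\T\Sigma^*(\bar\zeta X)\dd\sigma(\zeta)$. So their expectations have the same limit. \qed

\section{The proof of Theorem~\ref{thm-net}}\label{sec-net}
The net will lie on concentric circles. The points on each circle are placed so as to cancel one dyadic block of the moments left by the earlier circles. For $k\ge1$ put
\[
r_k=e^{-2^{-k}},\qquad \rho_k=r_k^{1/4},\qquad p_k=2^{k+3},\qquad n_k=4p_k,\qquad a_k=T_0(r_k)^{3/2}.
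\]
We have $T_0(r_k)=\tanh(2^{-k-1})$ and $\tanh 2t\le2\tanh t$. Hence
\begin{equation}\label{params}
a_j\le2^{-3j/2},\qquad \frac{a_j}{a_k}\le3^{k-j},\qquad \rho_j^{\,p_k}=\exp(-2^{k-j+1}),\qquad 1\le j\le k .
\end{equation}
We write $|Q|_1$ for the sum of the moduli of the Taylor coefficients of $Q$. This norm is submultiplicative.

\subsection{The construction of one circle}
\begin{lemma}\label{lem-circle}
Let $Q(u)=\sum_{p_k\le p<2p_k}q_pu^p$ with $|Q|_1\le1/4$. There is a set $Z\subset\T$ of $n_k$ points, with consecutive angular gaps between $3\pi/(2n_k)$ and $3\pi/n_k$, whose power sums $S(p)=\sum_{\xi\in Z}\xi^p$ satisfy
\[
S(p)=0\quad(1\le p<p_k),\qquad S(p)=-p\,q_p\quad(p_k\le p<2p_k),\qquad \sum_{p\ge1}\frac{|S(p)|}{p}\rho_k^{\,p}\le\frac14 .
\]
\end{lemma}

\begin{proof}
Consider the polynomial
\[
W(u)=1+Q(u)+u^{n_k}\big(1+\overline{Q(1/\bar u)}\big),
\]
which has degree $n_k$ and satisfies $W(0)=1$. We have $W(e^{it})=0$ exactly when
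\[
\Phi(t):=n_kt-2\arg\big(1+Q(e^{it})\big)\in\pi+2\pi\mathbb Z .
\]
On $\T$ we have $|Q'|\le p_k/2$ and $|1+Q|\ge3/4$, so $|\Phi'-n_k|\le n_k/3$. Also $\Phi(t+2\pi)=\Phi(t)+2\pi n_k$. Thus $W$ has $n_k$ simple zeros on $\T$, with the required gaps. Let $Z$ be the set of their reciprocals. Then
\[
W(u)=\prod_{\xi\in Z}(1-\xi u),\qquad \log W(u)=-\sum_{p\ge1}\frac{S(p)}pu^p .
\]
Near $0$ we have $W=1+Q+O(u^{2p_k})$ and $Q^2=O(u^{2p_k})$. Hence $\log W=Q+O(u^{2p_k})$, which gives the two identities.

Finally, $W-1$ has no terms of degree below $p_k$, and $|W-1|_1\le3/2$. Since $\rho_k^{\,p_k}=e^{-2}$, we obtain
\[
|\log W(\rho_k\,\cdot)|_1\le-\log\big(1-\tfrac32e^{-2}\big)<\tfrac14 .\qedhere
\]
\end{proof}

\subsection{The cancellation of moments}
We define sets $Z_k\subset\T$, with power sums $S_k(p)$, by induction. Given $Z_1,\dots,Z_{k-1}$, apply Lemma~\ref{lem-circle} to the polynomial $Q_k$ with coefficients
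\[
q_p=\sum_{j<k}\frac{a_j}{a_k}\Big(\frac{r_j}{r_k}\Big)^p\,\frac{S_j(p)}p,\qquad p_k\le p<2p_k .
\]
In particular $Q_1=0$. We must check that the lemma applies. For $j<k$ we have $r_j/r_k\le\rho_j^2$, so $(r_j/r_k)^p\le\rho_j^{\,p_k}\rho_j^{\,p}$ for $p\ge p_k$. By \eqref{params} and the last bound of Lemma~\ref{lem-circle} for the earlier circles,
\[
|Q_k|_1\le\frac14\sum_{i\ge1}3^i\exp(-2^{i+1})<\frac14 .
\]

Put $M_p^{(k)}=\sum_{j\le k}a_jr_j^pS_j(p)$. Then
\begin{equation}\label{cancel}
M_p^{(k)}=0\qquad\text{for }1\le p<2p_k .
\end{equation}
For $p\ge p_k$ this follows from the choice of $q_p$. For $p<p_k=2p_{k-1}$ it follows by induction, since $S_k(p)=0$.

\subsection{The conclusion for the net: the proof of Theorem~\ref{thm-net}}
Let $X=\bigcup_{k\ge1}r_kZ_k$. The hyperbolic distance between consecutive circles tends to $\log2$, and the angular gaps on the $k$-th circle are comparable to $1-r_k$. Hence $X$ is a net. Moreover,
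\[
M:=\sum_{x\in X}T_0(x)^{3/2}=\sum_{k\ge1}n_ka_k<\infty .
\]

For large $N$, the set $X\cap\U_N(0)$ consists of the first $k=k(N)$ circles, and $k(N)\to\infty$. By \eqref{moments} and \eqref{cancel},
\[
\|\Theta_N^{(3/2,0)}\|\le M+\sum_{p\ge2p_k}\sqrt{2p}\,|M_p^{(k)}|\le M+\sqrt2\sum_{j\le k}\sum_{p\ge2p_k}\big(a_jp^{3/2}\rho_j^{\,p}\big)\cdot\rho_j^{\,2p}\cdot\frac{|S_j(p)|}p\rho_j^{\,p}.
\]
By \eqref{params}, the first factor is at most $\sup_{t>0}t^{3/2}e^{-t/4}$, and the second is at most $\exp(-2^{k-j+1})$. By Lemma~\ref{lem-circle}, the sum over $p$ of the third factor is at most $1/4$. Therefore $\sup_N\|\Theta_N^{(3/2,0)}\|<\infty$.

If $f$ is a polynomial, \eqref{cancel} shows that $\langle f,\Theta_N^{(3/2,0)}\rangle\to Mf(0)$. The polynomials are dense and the norms are bounded, so the same limit holds for every $f\in A^2(\D)$. \qed

\end{document}
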